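# Optimal Local Denoisers Make Functional Diffusion Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Local functional diffusion models predict the clean value at a query from the noisy function in a window around it. The best such predictor is the posterior mean given the window, and compressing the window to a few statistics is regarded as a loss. We ask what the sampler generates when this loss is removed, and show that it diverges. Let the noise be a Matérn field of smoothness $\nu>1/2$ and the residual a smoother Matérn field. Outside discrete sets of radii and stopping times, every linear convolutional denoiser whose loss is within $\delta$ of the optimum for its window has Wasserstein error at least $\exp(c\delta^{-(\nu-1/2)})$. For the exact window posterior mean on a grid of $m$ points in dimension $d$, the error is at least $\exp(cm^{(\nu-1/2)/d})$. Local polynomial statistics of fixed degree are stable under refinement, but their generation error tends to infinity with the degree. For round windows, the exponent of $\delta$, the threshold $\nu=1/2$ and the number of DDIM steps needed for divergence are sharp. The cause is a singularity of the optimal weights at the edge of the window. A tapered denoiser on the same window avoids it and is accurate to every polynomial order in the dimension of the global state.

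## 1 Introduction

Functional diffusion models use spatially correlated noise, so that the noisy state is a function and the model can be run at any resolution (Kerrigan et al., 2023; Pidstrigach et al., 2024; Lim et al., 2025). Anonymous (2026) combines this with locality. A global state $A_0$ is generated first, and the residual $U_0$ is then denoised at each query $q$ from nearby observations. Two denoisers are central to that analysis. The first, $d_r^*$, is the posterior mean given all context values within radius $r$. The second, $d^*_{\rm local}$, sees only the query value and a local polynomial fit. Their mean squared difference is the compression error, one of the terms in the generation bound.

This suggests that $d_r^*$ is the denoiser one would use if it were affordable. Is it? Does its sampler have a limit as the context is refined?

A classical formula gives a reason for doubt. On the line, in noise with spectral density $(1+\xi^2)^{-2}$, the best linear unbiased estimator of a constant from observations $Y$ on $[-r,r]$ is proportional to

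$$\int_{-r}^{r}Y+2\{Y(r)+Y(-r)\}+Y'(r)-Y'(-r).$$

The derivatives at the endpoints do no harm in estimation. A sampler, however, slides the window and feeds the estimate back into the field. The resulting Fourier multiplier contains $-2\xi\sin r\xi$, which is unbounded above, so the evolution is ill posed. We show that this happens in every dimension and for every symmetric convex window. It suffices that widening the window would lower the denoising risk to first order.

**Contributions.** We prove that approaching the optimal loss for a window forces a linear local sampler to diverge, and we find the sharp rate. We deduce divergence under grid refinement, under increasing polynomial degree, and with a fixed number of sampling steps. For arbitrary nonlinear denoisers we find the sharp tradeoff between loss and Lipschitz constant. Compression thus has a role that an error decomposition does not show: it keeps the sampler stable.

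## 2 Background

**Setup and Notation.** The domain is $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with its uniform probability measure. The global state consists of the Fourier coefficients indexed by a finite symmetric set $\Gamma\subset\mathbb Z^d$, possibly empty. We condition on it throughout and subtract the conditional mean, which shifts each denoiser and sampler by a known function. The residual $U_0$ and the noise $U_1$ are independent centered Gaussian fields with covariances

$$c_f(x)=\sum_{k\notin\Gamma}f(k)e^{ik\cdot x},\qquad c_g(x)=\sum_{k\notin\Gamma}g(k)e^{ik\cdot x}.$$

This is the stationary case of the hierarchical Gaussian process mixtures of Anonymous (2026). Write $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A *symbol of order $s$* is a smooth function whose derivatives of order $j$ are $O(\langle\xi\rangle^{s-j})$. Constants $c,C>0$ may depend on the model, the window and the stopping time.

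**Assumption 1.** *The noise is Matérn: $g(\xi)\propto(\kappa^2+|\xi|^2)^{-\beta}$, with $\kappa,\nu>0$ and $\beta=\nu+d/2$. The residual has $f=(\rho_\infty+\rho)g\ge0$, where $\rho_\infty\ge0$ is a constant and $\rho$ is an even symbol of order $-\eta<0$.*

The assumption is in force throughout, and we put

$$\gamma=\nu-\tfrac12 .$$

We call the residual *Matérn* if $f\propto(1+\xi^T\Sigma\xi)^{-\nu_0-d/2}$ with $\Sigma\succ0$, and either $\nu_0>\nu$, or $\nu_0=\nu$ and $\Sigma$ is scalar. These densities satisfy Assumption 1. Anonymous (2026) requires noise in $H^s$ with $s>d/2$, which forces $\gamma>0$.

**Windows and Grids.** Let $B\subset\mathbb R^d$ be a symmetric convex body, such as the unit ball or cube, and let $B_r=rB$. Radii range over the interval $(0,r_*)$ on which $B_r\subset(-\pi,\pi)^d$. The regular grid with $m=n^d$ points is $X_m$, and $\|\cdot\|_m$ is the root mean square over it.

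**Related Work.** For white noise and well-conditioned log-concave graphical models, Gottwald et al. (2025) prove that the optimal local score gives an accurate sampler, with error exponentially small in the radius. Xi (2026) bounds local marginals uniformly in the size of the domain, assuming small error along the sampler's own trajectories. Our limit is refinement of a fixed domain with correlated noise.

Small score error is known not to imply stability (Beyler & Bach, 2025; Zhou, 2026). Those counterexamples are constructed perturbations of the true score, and removing the perturbation both lowers the loss and restores stability. Here the unstable denoiser is the minimizer of the loss for its window, and lowering the loss causes the instability.

Boundary terms in optimal linear estimators are classical (Grenander, 1950; Dette et al., 2016), and Grubb (2015) describes boundary singularities for related pseudodifferential problems on smooth domains. We borrow three ideas. Lemma 2 adapts the difference quotient method of Savaré (1998). Measuring a boundary singularity by a domain derivative is the principle behind Hadamard and Pohozaev identities (Ros-Oton & Serra, 2014). Lemma 5 is a quantitative instance of the fact that functions with a spectral gap oscillate (Eremenko & Novikov, 2004).

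## 3 Local Samplers

### 3.1 From Denoisers to Filters

For $U_t=\alpha_tU_0+\sigma_tU_1$, use the signal-to-noise ratio $\lambda=\alpha_t^2/\sigma_t^2$ as time. Then $Y_\lambda=U_t/\sigma_t=\sqrt\lambda\,U_0+U_1$ has spectrum $h_\lambda=g+\lambda f$. Sampling runs from $\lambda=0$ to a stopping level $\Lambda<\infty$.

Let $H_r$ be the space of real distributions in $H^{-\beta}(\mathbb R^d)$ supported in $B_r$. We call its elements *filters*. A filter $v$ defines the denoiser $\sqrt\lambda\,v*Y_\lambda$, and

$$a_\lambda(v):=\mathbb E|v*Y_\lambda(q)|^2=\sum_{k\notin\Gamma}h_\lambda(k)|\hat v(k)|^2 .$$

By Lemma 4(i), filters represent exactly the closed linear span of the values in the window. Hence there is a unique $w_\lambda\in H_r$ with

$$\mathbb E\big[U_0(q)\mid Y_\lambda|_{q+B_r}\big]=\sqrt\lambda\,w_\lambda*Y_\lambda(q).$$

Let $V(r,\lambda)$ be the mean squared error of this predictor. Any other filter $v$ has error $V(r,\lambda)+\lambda a_\lambda(v-w_\lambda)$. For a measurable family $v=(v_\lambda)$, the excess loss integrated in $\log\lambda$ is therefore

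$$\Delta(v)=\int_0^\Lambda a_\lambda(v_\lambda-w_\lambda)\,d\lambda .$$

At grid queries, $d_r^*$ and $d^*_{\rm local}$ are of this form. Their filters are the $a_\lambda$-orthogonal projections of $w_\lambda$ onto the filters they can observe.

### 3.2 Generation

**Reverse flow.** The probability flow sets $dY/d\sqrt\lambda$ equal to the denoiser, so $\partial_\lambda Y=\frac12v_\lambda*Y$ with $Y_0=U_1$. It is solved mode by mode, and its output has pointwise variance

$$\mathcal G(v)=\sum_{k\notin\Gamma}g(k)\exp\Big(\operatorname{Re}\int_0^\Lambda\hat v_\lambda(k)\,d\lambda\Big).\tag{1}$$

The $\mathcal W_2$ distance in $L^2(\mathbb T^d)$ from the output to the target $Y_\Lambda$ differs from $\mathcal G(v)^{1/2}$ by at most the constant $(\sum_kh_\Lambda(k))^{1/2}$. If the filters are supported on $X_m$, the grid values evolve autonomously, and the same holds for $\mathcal W_2$ in $\|\cdot\|_m$. It is therefore enough to estimate $\mathcal G$.

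**Reverse SDE.** The stochastic sampler solves $dZ=v_\lambda*Z\,d\lambda+dW$ from $Z_0=0$, where $W$ is a Wiener process with spatial covariance $c_g$. It returns $Z_\Lambda/\sqrt\Lambda$.

**DDIM.** On levels $0=\lambda_0<\lambda_1<\dots<\lambda_{J+1}=\Lambda$, the first step of DDIM (Song et al., 2020) leaves $Y$ unchanged. The remaining $J$ steps give output variance

$$\mathcal G_J(v)=\sum_{k\notin\Gamma}g(k)\prod_{j=1}^J|1+\tau_j\hat v_{\lambda_j}(k)|^2,\qquad \tau_j=\sqrt{\lambda_j\lambda_{j+1}}-\lambda_j.\tag{2}$$

This is the residual update in Algorithm 2 of Anonymous (2026).

## 4 Theoretical Analysis

### 4.1 Divergence Near the Optimal Loss

The risk $V$ is nonincreasing and continuously differentiable in $r$ (Lemma 4). Call $r$ *active* if $\partial_rV(r,\lambda)<0$ for some $\lambda>0$. Any interval of radii over which the risk decreases contains an open set of active radii.

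**Theorem 1 (Divergence).** *Let $\nu>1/2$ and let $r$ be active. For every $\Lambda$ outside a locally finite subset of $[0,\infty)$, there is $c>0$ such that, for all sufficiently small $\delta>0$ and all families of filters,*

$$\Delta(v)\le\delta\quad\Longrightarrow\quad\mathcal G(v)\ge\exp(c\,\delta^{-\gamma}).$$

*For $v=w$, the generated Fourier coefficients are almost surely not those of any distribution on $\mathbb T^d$. The same conclusions hold for the reverse SDE.*

The proof shows that $-\partial_rV$ measures a singularity of $w_\lambda$ on the edge of the window. The singularity makes $|\hat w_\lambda(k)|$ as large as $|k|^\gamma$. Because it lies away from the query, $\hat w_\lambda$ oscillates and takes large positive values. Any filter with excess loss $\delta$ must reproduce this behavior up to frequencies of order $1/\delta$.

### 4.2 A Model Class in Which the Radii Are Active

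**Proposition 2.** *If the residual is Matérn and $f/g$ is not constant, the radii that are not active have no accumulation point in $(0,r_*)$.*

When $f/g$ is constant, the Bayes denoiser uses only the query value. Within the Matérn class with $\nu>1/2$, therefore, either the window is unnecessary or its optimal use is unstable at almost every radius.

### 4.3 Grid Refinement and Polynomial Degree

Let $\mathcal G_m$ be the variance generated by $d_r^*$ on $X_m$. Let $\mathcal G_{m,p}$ be the variance generated by $d^*_{\rm local}$, using a degree-$p$ fit with weights $W(x/r)$. We assume that $W$ is even, continuous on $B$ and positive in its interior.

**Corollary 3.** *Take $\nu$, $r$ and $\Lambda$ as in Theorem 1.*

*(i) For all large $m$, $\mathcal G_m\ge\exp(c\,m^{\gamma/d})$.*

*(ii) For every $p$, $\limsup_{m\to\infty}\mathcal G_{m,p}<\infty$. However, $\lim_{p\to\infty}\liminf_{m\to\infty}\mathcal G_{m,p}=\infty$.*

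At high resolution, the ordering of $d_r^*$ and $d^*_{\rm local}$ by denoising loss is thus the reverse of their ordering by generation error. Part (ii) resembles the Runge phenomenon: raising the degree drives the compression error to zero and the generation error to infinity.

### 4.4 Finitely Many Sampling Steps

**Theorem 4.** *Let $\nu>1/2$, let $r$ be active, and fix $\Lambda>0$ and $J\ge\nu/\gamma$. There is a finite set $\mathcal Z$ such that $\mathcal G_J(w)=\infty$ whenever $\lambda_1,\dots,\lambda_J\notin\mathcal Z$. For such levels, $\mathcal G_J(v^i)\to\infty$ along every sequence with $a_{\lambda_j}(v^i_{\lambda_j}-w_{\lambda_j})\to0$ for each $j$. In particular, this holds for $d_r^*$ as $m\to\infty$.*

For $\nu\ge1$, which includes Matérn-$3/2$ noise, $J=2$ suffices.

### 4.5 Lipschitz and Screening Constants

**Theorem 5.** *Let $\nu>1/2$, and fix $\lambda$ with $\partial_rV(r,\lambda)<0$.*

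*(i) If $D:\mathbb R^{X_m}\to\mathbb R^{X_m}$ is any $\ell$-Lipschitz map for $\|\cdot\|_m$ and $m\ge C(1+\ell)^{d/\gamma}$, then*

$$\mathbb E\|D(Y_\lambda)-d_r^*\|_m^2\ge c\,(1+\ell)^{-1/\gamma}.$$

*(ii) For any finite design in $B_r$ with sufficiently small fill distance $\varepsilon$, the optimal filter $\sum_xv_x\delta_x$ on that design satisfies $\sum_{x\ne0}|v_x|\ge c\,\varepsilon^{-\gamma}$.*

For the architecture of Anonymous (2026), the left side in (i) is $\Delta_{\rm comp}+\Delta_{\rm learn}$. This sum cannot tend to zero under refinement while the Lipschitz constants in the exponent of their Theorem 2 stay bounded. By (ii), the screening constant of their Assumption 3 grows at least as $m^{\gamma/d}$ on every quasi-uniform design. Their conditional statements are not contradicted, but in our model their constants cannot be uniform in these limits.

### 4.6 Sharpness and a Stable Alternative

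**Theorem 6 (Sharpness).** *Let $B$ be the unit ball. For every $\nu>0$ and $0\le\lambda\le\Lambda$,*

$$|\hat w_\lambda(\xi)|\le C\langle\xi\rangle^{\max\{\gamma,0\}}.\tag{3}$$

*Consequently:*

*(i) If $\nu\le1/2$, then $\mathcal G(w)<\infty$.*

*(ii) If $\nu>1/2$, then for small $\delta$ there are filters with $\Delta(v)\le\delta$ and $\mathcal G(v)\le\exp(C\delta^{-\gamma})$. The rate in Theorem 5(i) is attained by a filter on all sufficiently fine grids.*

*(iii) If $\nu>1/2$ and $J<\nu/\gamma$, then $\mathcal G_J(w)<\infty$.*

The same window also supports an accurate sampler. Let $b_\lambda$ be the unrestricted Bayes filter on $\mathbb R^d$, defined by $\hat b_\lambda=f/h_\lambda$. Fix an even $\chi\in C_c^\infty(\operatorname{int}B_r)$ equal to $1$ near the origin.

**Proposition 7 (Tapering).** *Suppose $\Gamma\supset\{|k|\le K\}$ with $K\ge1$, and let $v_\lambda=\chi b_\lambda$. For every $N$, the localization error, the excess loss $\Delta(v)$ and the $\mathcal W_2$ distance from the output of the flow to $Y_\Lambda$ are at most $C_NK^{-N}$, with $C_N$ independent of $\Gamma$.*

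With a large global state, the tapered and optimal denoisers therefore have arbitrarily close losses, and both are arbitrarily close to the Bayes denoiser. The first generates an almost exact law. Under the hypotheses of Theorem 1, the second does not generate a function.

## 5 Conclusion

With smooth noise, the last part of the information in a window is extracted by weights that are singular at its edge, and these weights make the sampler unstable. A fixed local statistic or a taper prevents this.

The results have limits. Divergence is proved for stationary Gaussian residuals on a torus and for linear convolutional denoisers, a class that contains the exact posterior means on regular grids. For nonlinear networks and irregular designs we prove only Theorem 5. Residuals rougher than the noise, or equally smooth but anisotropic, are not covered. We do not prove a matching upper bound for Corollary 3(i). The constants are not explicit, so the results do not say at which resolution divergence becomes visible. They are compatible with the accurate $d_r^*$ chain that Anonymous (2026) observes in a fixed Fourier space of dimension 816.

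## A Auxiliary Statements

Let $\mathcal H^s=H^{s-\beta}(\mathbb R^d)$, with norm $\|u\|_s^2=\int\langle\xi\rangle^{2s}g|\hat u|^2$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ when $s=0$, and let $P_r$ be the orthogonal projection of $\mathcal H^0$ onto $H_r$. The Fourier multiplier with symbol $h$ is $T_h$. For $0<\delta\le1$, define

$$\omega_\delta=g\cdot\min\{1,\delta\langle\xi\rangle\}^2,\qquad\|u\|_*^2=\sup_{0<\delta\le1}\delta^{-1}\int\omega_\delta|\hat u|^2 .$$

Note that $\omega_1=g$ and $\|u\|_*\le\|u\|_{1/2}$. We use two standard facts.

**(F1)** Uniformly in $\delta$, $\omega_\delta(\xi)\le C\langle\xi-\xi'\rangle^{2\beta+2}\omega_\delta(\xi')$. Convolution with a rapidly decaying kernel is therefore bounded in the $\omega_\delta$-weighted norms. If $u\in H_r$ and $\zeta\in C_c^\infty((-\pi,\pi)^d)$ equals $1$ near $B_r$, then $(2\pi)^d\hat u(\xi)=\sum_k\hat\zeta(\xi-k)\hat u(k)=(\hat\zeta*\hat u)(\xi)$. It follows that

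$$\int\omega_\delta|\hat u|^2\asymp\sum_{k\in\mathbb Z^d}\omega_\delta(k)|\hat u(k)|^2,\qquad u\in H_r .$$

**(F2)** Outside any neighborhood of the origin, the inverse Fourier transform of a symbol agrees with a Schwartz function, with bounds controlled by the symbol estimates.

### A.1 Projection onto a Window

Define the dilation $\mathsf S_t$ by $\widehat{\mathsf S_tu}(\xi)=\hat u(t\xi)$. Since $\partial_t\hat u(t\xi)=-i\xi\cdot\widehat{xu}(t\xi)$, distributions supported in a fixed compact set satisfy

$$\|u-\mathsf S_tu\|_{s-1}\le C(1-t)\|u\|_s,\qquad \tfrac12\le t\le1.\tag{4}$$

**Lemma 1.** *Let $\phi$ be a smooth probability density supported in $B$, and let $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. For $u\in H_r$ and small $\delta$, put $u^\delta=\mathsf S_t(u*\phi_\delta)$ with $t=(r-\delta)/(r+\delta)$. Then $u^\delta$ is smooth, is supported in $B_{r-\delta}$, and*

$$\|u-u^\delta\|^2+\delta^2\|u^\delta\|_1^2\le C\int\omega_\delta|\hat u|^2 .$$

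*In particular, $C_c^\infty(\operatorname{int}B_r)$ is dense in $H_r$.*

*Proof.* The support claim follows from convexity. Both $|1-\hat\phi(\delta\xi)|$ and $\delta\langle\xi\rangle|\hat\phi(\delta\xi)|$ are at most $C\min\{1,\delta\langle\xi\rangle\}$. This gives the estimate for $u*\phi_\delta$, and (4) with $s=1$ transfers it to $u^\delta$. The right side tends to zero by dominated convergence. □

**Lemma 2.** *If $s>1/2$, then $\|P_r\psi\|_*\le C\|\psi\|_s$. If $0\le s'<s\le1/2$, then $\|P_r\psi\|_{s'}\le C\|\psi\|_s$.*

*Proof.* First let $\psi\in\mathcal H^1$ and $u=P_r\psi$. For $y\in B_r$ and $\delta\le1/2$, let $\Phi_yu$ be the pushforward of $u$ under $x\mapsto(1-\delta)x+\delta y$. It belongs to $H_r$ by convexity. A change of variables gives $\|\Phi_yu\|^2\le(1+C\delta)\|u\|^2$. By (4) and $|1-e^{-i\delta y\cdot\xi}|\le C\delta|\xi|$, we also have $\|u-\Phi_yu\|_{-1}\le C\delta\|u\|$. Since $u-\psi\perp H_r$,

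$$\|u-\Phi_yu\|^2=\|\Phi_yu\|^2-\|u\|^2+2(\psi,u-\Phi_yu)\le C\delta\|\psi\|\,\|\psi\|_1 .$$

The same bound follows for $\|\Phi_0u-\Phi_yu\|^2$. The average of $|1-e^{-i\delta y\cdot\xi}|^2$ over $y\in B_r$ is at least $c\min\{1,\delta|\xi|\}^2$. Averaging and rescaling $\xi$ therefore gives

$$\|P_r\psi\|_*^2\le C\|\psi\|\,\|\psi\|_1 .$$

Now split a general $\psi$ into pieces $\psi_j$ with frequencies $2^j\le\langle\xi\rangle<2^{j+1}$. We obtain $\|P_r\psi_j\|_*\le C2^{j/2}\|\psi_j\|$, and summing proves the first claim. The part of $\|P_r\psi_j\|^2$ coming from $|\xi|>K$ is at most $C\min\{1,2^j/K\}\|\psi_j\|^2$. Hence $\|P_r\psi_j\|_{s'}\le C2^{js'}\|\psi_j\|$ for $s'<1/2$, and summing proves the second. □

**Lemma 3 (Edge Energy).** *Let $s>1/2$, $\psi\in\mathcal H^s$ and $u=P_r\psi$. The limit*

$$\mathcal E(u)=\lim_{\delta\downarrow0}\delta^{-1}\|u-P_{r-\delta}u\|^2$$

*exists and is a bounded nonnegative quadratic form in $\psi\in\mathcal H^s$.*

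*Proof.* By Lemmas 1 and 2, the quadratic forms under the limit are uniformly bounded on $\mathcal H^s$. It suffices to prove convergence on the dense set of Schwartz $\psi$. We have $\|u-P_{r-\delta}u\|^2=\|P_r\psi\|^2-\|P_{r-\delta}\psi\|^2$. Since $H_{tr}=\mathsf S_tH_r$,

$$\|P_{tr}\psi\|^2=t^{-d}\max_{v\in H_r}\int g(\xi/t)\Big[2\operatorname{Re}\hat\psi(\xi/t)\overline{\hat v(\xi)}-|\hat v(\xi)|^2\Big]d\xi .$$

The linear and quadratic parts are $C^1$ in $t$ in operator norm, and the quadratic part is coercive. The maximum is therefore $C^1$ in $t$. □

### A.2 The Optimal Filter

With $\chi$ and $b_\lambda$ as in Section 4.6, define the *edge part* $u_\lambda=w_\lambda-\chi b_\lambda$. By (F2), $(1-\chi)b_\lambda$ is Schwartz. Hence $\widehat{\chi b_\lambda}$ is bounded and $\chi b_\lambda\in H_r$.

**Lemma 4.** *The following hold for every $\nu>0$, with bounds locally uniform in $\lambda\ge0$.*

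*(i) On $H_r$, $a_\lambda(v)\asymp\|v\|^2$, and the point masses span a dense subspace.*

*(ii) The filter $u_\lambda$ is even. In $\operatorname{int}B_r$ it is smooth and satisfies $T_{h_\lambda}u_\lambda=\varphi_\lambda$ for a Schwartz function $\varphi_\lambda$.*

*(iii) For some $s>1/2$, $u_\lambda=P_r\psi_\lambda$, where $\lambda\mapsto\psi_\lambda\in\mathcal H^s$ extends holomorphically to a complex neighborhood of $[0,\infty)$.*

*(iv) The risk $V$ is $C^1$ in $r$, and $-\partial_rV(r,\lambda)\asymp\lambda\,\mathcal E(u_\lambda)$.*

*Proof.* (i) By (F1), $H_r$ embeds as a closed subspace of $H^{-\beta}(\mathbb T^d)$. It contains no nonzero trigonometric polynomial, so it makes a positive angle with the finite dimensional span of the modes in $\Gamma$. Deleting those modes thus gives an equivalent norm, and $g\le h_\lambda\le Cg$. For density, a function in $H^\beta(\mathbb R^d)$ that vanishes on $B_r$ annihilates $H_r$ by Lemma 1.

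(ii) Put $c_\lambda=c_g+\lambda c_f$. The normal equation is

$$w_\lambda*c_\lambda=c_f\quad\text{on }B_r,\tag{5}$$

which also defines $w_0$. Its solution is even by uniqueness. By (i), its operator on $H_r$ is invertible for $\lambda\ge0$. The operator is affine in $\lambda$, so $w_\lambda$ is holomorphic near $[0,\infty)$.

By Poisson summation and (F2),

$$c_f(x)=\int f(\xi)e^{i\xi\cdot x}d\xi+R_f(x),\qquad c_g(x)=\int g(\xi)e^{i\xi\cdot x}d\xi+R_g(x),\tag{6}$$

where $R_f$ and $R_g$ are smooth on $(-2\pi,2\pi)^d$. Only their values near $B_{2r}$ enter (5), so we may cut them off to have compact support. Using $T_{h_\lambda}b_\lambda=T_f\delta_0$, equation (5) becomes $T_{h_\lambda}u_\lambda=\varphi_\lambda$ in $\operatorname{int}B_r$, with

$$\varphi_\lambda=(2\pi)^{-d}\big[R_f-(R_g+\lambda R_f)*w_\lambda\big]+T_{h_\lambda}\big[(1-\chi)b_\lambda\big].$$

This is a Schwartz function depending holomorphically on $\lambda$. The function $z_\lambda=T_{h_\lambda}u_\lambda-\varphi_\lambda$ lies in $L^2$ and vanishes in $\operatorname{int}B_r$. Since $1/h_\lambda$ is a symbol and

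$$u_\lambda=T_{1/h_\lambda}(z_\lambda+\varphi_\lambda),\tag{7}$$

(F2) gives interior smoothness.

(iii) Define

$$\psi_\lambda=(1+\lambda\rho_\infty)^{-1}\big(T_{1/g}\varphi_\lambda-\lambda T_\rho u_\lambda\big).\tag{8}$$

By (ii), $T_g(u_\lambda-\psi_\lambda)=0$ in $\operatorname{int}B_r$, so $u_\lambda=P_r\psi_\lambda$ by Lemma 1. If $u_\lambda$ is holomorphic in $\mathcal H^{s'}$, then (8) makes $\psi_\lambda$ holomorphic in $\mathcal H^{s'+\eta}$. Either $s'+\eta>1/2$, or Lemma 2 makes $u_\lambda$ holomorphic in $\mathcal H^{s'+\eta/2}$. Starting from $s'=0$, the first case occurs after finitely many steps.

(iv) Dilation gives

$$V(tr,\lambda)=c_f(0)-\lambda\max_{v\in H_r}\Big[2\langle v,c_f(t\,\cdot)\rangle-\big\langle v\otimes v,c_\lambda(t(x-y))\big\rangle\Big].\tag{9}$$

By (6), both forms are $C^1$ in $t$ in operator norm, so $V$ is $C^1$ in $r$. For small $\delta$ we have $\chi b_\lambda\in H_{r-\delta}$, and hence

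$$V(r-\delta,\lambda)-V(r,\lambda)=\lambda\min_{v\in H_{r-\delta}}a_\lambda(v-w_\lambda)\asymp\lambda\|u_\lambda-P_{r-\delta}u_\lambda\|^2 .$$

Divide by $\delta$ and apply Lemma 3. □

Lemmas 2 and 4 give $\|u_\lambda\|_*\le C$. If $\nu>1/2$, then $\int\langle\xi\rangle g<\infty$, so $\|w_\lambda\|_*\le C$ as well.

### A.3 Positive Values of the Multiplier

**Lemma 5.** *Let $u\in H_r$ be even and smooth in $\operatorname{int}B_r$, with $\|u\|_*<\infty$ and $\mathcal E(u)>0$. There are $M,c>0$ such that, for all large $K$, the shell $S_K=\{k\in\mathbb Z^d:K\le|k|\le MK\}$ satisfies*

$$\sum_{k\in S_K}g(k)\,\hat u(k)_+^2\ge c/K .$$

*Proof.* Since $u$ is real and even, $\hat u$ is real. Lemma 1, (F1) and $\mathcal E(u)>0$ give $\sum_k\omega_\delta\hat u^2\ge c\delta$ for all small $\delta$.

Choose $\zeta\in C_c^\infty(\operatorname{int}B_r)$ with $\hat\zeta\ge0$ and $\hat\zeta(0)=1$, for example the self-convolution of a narrow even density. Since $\zeta u$ is smooth, the sequence

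$$e(k)=\sum_j\hat\zeta(j)\hat u(k-j)=(2\pi)^d\widehat{\zeta u}(k)$$

decays rapidly. Isolating the term $j=0$ bounds the negative part by the positive part:

$$\hat u(k)_-\le|e(k)|+\sum_j\hat\zeta(j)\,\hat u(k-j)_+ .$$

By (F1), $\sum\omega_\delta\hat u_-^2\le C\delta^2+C\sum\omega_\delta\hat u_+^2$. Therefore $\sum\omega_\delta\hat u_+^2\ge c\delta$ for all small $\delta$.

Because $\|u\|_*<\infty$, the frequencies $|k|<K$ contribute at most $C\delta^2K$ to this sum, and the frequencies $|k|>MK$ at most $C/(MK)$. With $\delta=1/(K\sqrt M)$, each bound equals $C\delta/\sqrt M$. Fix $M$ large and use $\omega_\delta\le g$ on the shell. □

### A.4 Finite Designs

**Lemma 6.** *Let $\nu>1/2$, and let $X\subset B_r$ be finite with sufficiently small fill distance $\varepsilon$. The optimal filter $v_\lambda$ supported on $X$ satisfies $a_\lambda(v_\lambda-w_\lambda)\le C\varepsilon$, uniformly for $\lambda\le\Lambda$.*

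*Proof.* We use the zeros inequality (Narcowich et al., 2005; Arcangéli et al., 2007). It states that if $\Omega$ is a bounded Lipschitz domain, $\beta>d/2$, and $F\in H^\beta(\Omega)$ vanishes on a set with sufficiently small fill distance $\varepsilon$, then $\|F\|_{L^2(\Omega)}\le C\varepsilon^\beta\|F\|_{H^\beta(\Omega)}$. Here $\beta>1$, so interpolation gives $\|F\|_{H^{\beta-1}(\Omega)}\le C\varepsilon\|F\|_{H^\beta(\Omega)}$.

Take $\Omega=\operatorname{int}B_r$. By Lemma 1, $\|w_\lambda-w_\lambda^\varepsilon\|\le C\varepsilon^{1/2}$ and $\|w_\lambda^\varepsilon\|_1\le C\varepsilon^{-1/2}$. By duality, the distance from $w_\lambda^\varepsilon$ to the span of $\{\delta_x:x\in X\}$ is at most

$$C\sup\big\{|\langle w^\varepsilon_\lambda,F\rangle|:\|F\|_{H^\beta(\mathbb R^d)}\le1,\ F|_X=0\big\}\le C\varepsilon\|w_\lambda^\varepsilon\|_1\le C\varepsilon^{1/2}.$$

Lemma 4(i) completes the proof. □

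## B Proofs

### B.1 Proof of Theorem 1

*Step 1: stopping levels.* Put $\bar u_\Lambda=\int_0^\Lambda u_\lambda\,d\lambda$. By Lemmas 3 and 4(iii), $\Lambda\mapsto\mathcal E(\bar u_\Lambda)$ is real analytic on a neighborhood of $[0,\infty)$. Suppose it vanishes identically. The set $\{\psi\in\mathcal H^s:\mathcal E(P_r\psi)=0\}$ is a closed subspace, so differentiating in $\Lambda$ gives $\mathcal E(u_\lambda)=0$ for all $\lambda$. By Lemma 4(iv), this contradicts the activity of $r$. The zeros therefore form a locally finite set. Fix $\Lambda$ outside it. Lemma 5 then applies to $\bar u_\Lambda$.

*Step 2: an amplified mode.* Write

$$\bar v=\int_0^\Lambda v_\lambda\,d\lambda=\bar u_\Lambda+\int_0^\Lambda\chi b_\lambda\,d\lambda+e .$$

The middle term has bounded Fourier transform. By Cauchy–Schwarz, Lemma 4(i) and (F1), $\sum_kg|\hat e|^2\le C\delta$. Since $\sum_{S_K}g\le CK^{-2\nu}$, the triangle inequality gives

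$$\Big(\sum_{S_K}g\,(\operatorname{Re}\hat{\bar v})_+^2\Big)^{1/2}\ge cK^{-1/2}-CK^{-\nu}-C\delta^{1/2}.$$

Take $K=\theta/\delta$ for a small fixed $\theta>0$. As $\nu>1/2$, the right side is at least $\frac c2K^{-1/2}$ for small $\delta$. Comparing with $\sum_{S_K}g\le CK^{-2\nu}$, we find $k\in S_K$ with

$$\operatorname{Re}\hat{\bar v}(k)\ge c'K^{\nu-1/2}=c'K^\gamma .$$

For small $\delta$ this mode is not in $\Gamma$. Its term in (1) is at least $cK^{-2\beta}e^{c'K^\gamma}$, which proves the bound.

*Step 3: the optimal filter.* For $v=w$, Step 2 applies with every $\delta=2^{-i}$, $i$ large. It gives modes with $|k_i|\asymp2^i$ whose output coefficients are Gaussian with variance at least $\exp(c|k_i|^\gamma)$. By Borel–Cantelli, these coefficients almost surely grow faster than every polynomial.

*Step 4: the SDE.* Solving mode by mode and applying Jensen's inequality, the output variance is

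$$\sum_{k\notin\Gamma}\frac{g(k)}\Lambda\int_0^\Lambda\exp\Big(2\operatorname{Re}\int_s^\Lambda\hat v_\lambda(k)\,d\lambda\Big)ds\ \ge\ \sum_{k\notin\Gamma}g(k)\exp\Big(\frac2\Lambda\operatorname{Re}\int_0^\Lambda\lambda\hat v_\lambda(k)\,d\lambda\Big),$$

and the inequality holds term by term. Repeat Steps 1–3 with $\lambda\,d\lambda$ in place of $d\lambda$. □

### B.2 Proof of Proposition 2

Fix $\lambda>0$. For Matérn densities, $f(\xi/t)$ and $g(\xi/t)$ are holomorphic in $t$ near $1$ and bounded there by $Cg(\xi)$. Matérn kernels are analytic away from the origin, with exponentially decaying complex extensions. Thus the remainders in (6), before being cut off, are real analytic on $(-2\pi,2\pi)^d$. Both forms in (9) are then analytic in $t$, so $V(\cdot,\lambda)$ is real analytic on $(0,r_*)$. It remains to show that it is not constant.

If it were, $w_\lambda$ would be the same for every radius. It would then be supported at the origin, so $\hat w_\lambda$ would be a polynomial $Q$. The function $w_\lambda*c_\lambda-c_f$ is continuous, is analytic on the connected set $\mathbb T^d\setminus\{0\}$, and vanishes near the origin by (5). It therefore vanishes identically, and $Q=f/h_\lambda$ on $\mathbb Z^d\setminus\Gamma$. A polynomial bounded on $\mathbb Z^d$ is constant, so $f/g$ is constant on $\mathbb Z^d\setminus\Gamma$.

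This is impossible. If $\nu_0>\nu$, the ratio is positive and tends to zero. If $\nu_0=\nu$, a nonconstant ratio is strictly monotone in $|\xi|$. □

### B.3 Proof of Corollary 3

(i) The set $X_m\cap B_r$ has fill distance $O(m^{-1/d})$ in $B_r$. Lemma 6 gives $\Delta\le Cm^{-1/d}$, and Theorem 1 applies.

(ii) For large $m$, the fitted coefficients are an invertible linear transform of the weighted moments of degree at most $p$. The available filters are thus spanned by $\delta_0$ and

$$\frac{(2\pi)^d}m\sum_{x\in X_m\cap B_r,\ x\ne0}W(x/r)\,x^\alpha\,\delta_x,\qquad|\alpha|\le p .$$

The Fourier transforms of these measures are uniformly bounded Riemann sums. Since $g$ is integrable, the measures converge in $H_r$ to $W(x/r)x^\alpha1_{B_r}$. These limits and $\delta_0$ are linearly independent. The coefficients of the projected filter $v_\lambda^{m,p}$ therefore converge, uniformly for $\lambda\le\Lambda$, to those of a limiting projection $v_\lambda^p$. Hence $\sup_{\lambda,k}|\hat v^{m,p}_\lambda(k)|$ stays bounded as $m\to\infty$, and so does (1). Also $\Delta(v^{m,p})\to\Delta(v^p)$.

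Weighted polynomials are dense in $L^2(B_r)$, and hence in $H_r$ by Lemma 1. Dominated convergence gives $\Delta(v^p)\to0$ as $p\to\infty$. Theorem 1 proves the second claim. □

### B.4 Proof of Theorem 4

We need modes at which all $J$ factors in (2) are large together. Choose $\lambda_*$ with $\mathcal E(u_{\lambda_*})>0$, and let $S_K$ be the shells that Lemma 5 gives for $u_{\lambda_*}$. Choose a connected complex neighborhood $O$ of $[0,\max\{\Lambda,\lambda_*\}]$, relatively compact in the domain of Lemma 4(iii). Put $\mu(k)=\sup_{\lambda\in O}|\hat u_\lambda(k)|$. The mean value inequality and the bound on $\|u_\lambda\|_*$ near $\bar O$ give $\sum_{S_K}g\mu^2\le C/K$. Define

$$G_K=\big\{k\in S_K:|\hat u_{\lambda_*}(k)|\ge\theta\max\{\mu(k),K^\gamma\}\big\}.$$

The modes in $S_K\setminus G_K$ contribute at most $C\theta^2/K$ to $\sum g|\hat u_{\lambda_*}|^2$. For small fixed $\theta$, therefore,

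$$\sum_{G_K}g|\hat u_{\lambda_*}|^2\ge c/K.\tag{10}$$

Draw $k\in G_K$ with probability proportional to its term in (10). Let $\pi_K$ be the law of the function $F(\lambda)=\hat u_\lambda(k)/\hat u_{\lambda_*}(k)$. These functions are holomorphic on $O$, bounded by $1/\theta$, and equal to $1$ at $\lambda_*$. By Montel's theorem, the functions with these properties form a compact metrizable set. Hence $\pi_{K_i}$ converges weakly to some $\pi$ along a sequence $K_i\to\infty$.

By compactness and Hurwitz's theorem, the number of zeros of $F$ in $[0,\Lambda]$ is uniformly bounded. Thus

$$\mathcal Z=\big\{\lambda\in[0,\Lambda]:\pi\{F(\lambda)=0\}\ge1/(2J)\big\}$$

is finite. If no $\lambda_j$ lies in $\mathcal Z$, there is $\epsilon>0$ such that the open event $\{\min_j|F(\lambda_j)|>\epsilon\}$ has $\pi$-probability greater than $1/4$. Its $\pi_{K_i}$-probability then exceeds $1/4$ for large $i$.

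On this event, for large $i$,

$$|1+\tau_j\hat w_{\lambda_j}(k)|\ge c|\hat u_{\lambda_*}(k)|\ge cK_i^\gamma\qquad\text{for every }j,$$

because $\hat w_\lambda-\hat u_\lambda$ is bounded. By (10), the shell $S_{K_i}$ contributes at least

$$cK_i^{2\gamma(J-1)-1}=cK_i^{2(J\gamma-\nu)}\ge c$$

to (2). The series diverges. Convergence in $a_{\lambda_j}$ implies convergence of each Fourier coefficient, so Fatou's lemma gives the statement about sequences. Lemma 6 shows that it applies to $d_r^*$. □

### B.5 Proof of Theorem 5

By Lemma 4(iv), Lemma 5 applies to $u_\lambda$.

(i) Suppose $K$ is large and $n>2MK$. The functions $\sqrt2\cos k\cdot x$ and $\sqrt2\sin k\cdot x$, with $k\in S_K$ taken up to sign, are orthonormal on $X_m$. Let $e$ be one of them and let $y\sim\mathcal N(0,h_\lambda(k))$ be its coefficient in $Y_\lambda$. Condition on all other coefficients. As a function of $y$, the grid inner product of $e$ with $\sqrt\lambda\,w_\lambda*Y_\lambda-D(Y_\lambda)$ is $\sqrt\lambda\,\hat w_\lambda(k)y$ plus an $\ell$-Lipschitz function. Comparing two independent copies of $y$, its variance is at least $h_\lambda(k)(\sqrt\lambda|\hat w_\lambda(k)|-\ell)_+^2$. Bessel's inequality and Lemma 5 give

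$$\big(\mathbb E\|\sqrt\lambda\,w_\lambda*Y_\lambda-D(Y_\lambda)\|_m^2\big)^{1/2}\ge cK^{-1/2}-C(1+\ell)K^{-\nu}.$$

Choose $K^\gamma$ to be a large multiple of $1+\ell$, so that the right side is at least $\frac c2K^{-1/2}$. By Lemma 6, replacing $\sqrt\lambda\,w_\lambda*Y_\lambda$ with $d_r^*$ changes the left side by at most $Cn^{-1/2}$. This is at most $\frac c4K^{-1/2}$ once $n$ exceeds a large multiple of $K$.

(ii) Lemma 6 gives $\|v-w_\lambda\|^2\le C\varepsilon$. Step 2 of Appendix B.1, without the time integral, gives $k$ with $|\hat v(k)|\ge c\varepsilon^{-\gamma}$. On the other hand, $|\hat v(0)|\le C\|v\|\le C$ and $|\hat v(k)-\hat v(0)|\le2\sum_{x\ne0}|v_x|$. □

### B.6 Proof of Theorem 6

We drop $\lambda$ from the notation, since all estimates are uniform for $\lambda\le\Lambda$. As $\widehat{\chi b}$ is bounded, (3) follows if $|\hat u(\xi)|\le CK^\gamma$ whenever $K=|\xi|\ge1$.

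*Step 1: angular regularity.* For a rotation $R$, the filter $u\circ R$ solves the equation of Lemma 4(ii) with symbol $h\circ R$ and right side $\varphi\circ R$. The form $\int(h\circ R)|\hat v|^2$ is coercive on $H_r$. It is smooth in $R$ in operator norm, because angular derivatives preserve the order of a symbol. Thus $R\mapsto u\circ R$ is smooth in $H_r$. The iteration following (8), with $R$ as the parameter, makes it smooth in $\|\cdot\|_*$. Hence

$$\|\Xi u\|_*\le C_\Xi$$

for every product $\Xi$ of the vector fields $x_i\partial_j-x_j\partial_i$, including the empty product.

*Step 2: concentration at the edge.* Choose a radial $\vartheta\in C_c^\infty(B)$ such that $\hat\vartheta$ is nonzero on the unit sphere and vanishes at the origin to order $N\ge\max\{\beta+1,d+2\}$. A high power of the Laplacian of a nonnegative radial bump has these properties. Put $\vartheta_K=K^d\vartheta(K\cdot)$ and $m_K=T_{1/h}\vartheta_K$. By (7),

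$$F_K:=\vartheta_K*\vartheta_K*u=m_K*(\vartheta_K*z)+\vartheta_K*\vartheta_K*T_{1/h}\varphi .$$

The last term and its angular derivatives are $O(K^{-N})$ in $L^2$.

The function $\Xi z$ is a Schwartz function plus a finite sum of multipliers of order $-2\beta$ applied to angular derivatives of $u$. Moreover $|\hat\vartheta(\xi/K)|^2g^2\le CK^{-2\beta}\omega_{1/K}$. Step 1 therefore gives

$$\|\Xi(\vartheta_K*z)\|_{L^2}\le CK^{-\beta-1/2}.$$

Next, the derivatives of order $j$ of $\xi\mapsto(\Xi h^{-1})(K\xi)$ are at most $CK^{2\beta}\langle\xi\rangle^{2\beta}|\xi|^{-j}$. Integrating by parts $d+2$ times against $\hat\vartheta$ gives $|\Xi m_K(x)|\le CK^{2\beta+d}(1+K|x|)^{-d-2}$. Hence

$$\int(1+K|x|)\,|\Xi m_K(x)|\,dx\le CK^{2\beta}.$$

The function $F_K$ is supported in $|x|\le r+2/K$, and $\vartheta_K*z$ is supported in $|y|\ge r-1/K$. For such $x$ and $y$, we have $1+K\big||x|-r\big|\le3+K|x-y|$. The Leibniz rule and Young's inequality now give

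$$\big\|\,(1+K\,\big||x|-r\big|)\;\Xi F_K\big\|_{L^2}\le CK^{\beta-1/2}.\tag{11}$$

*Step 3: stationary phase.* Stationary phase and Sobolev embedding on the sphere give, for a fixed finite family of $\Xi$,

$$\Big|\int_{S^{d-1}}F(\omega)e^{-i\omega\cdot y}d\omega\Big|\le C|y|^{-(d-1)/2}\sum_\Xi\|\Xi F\|_{L^2(S^{d-1})}.$$

This is trivial for $d=1$. Apply it on each sphere $|x|=s$, and then use Cauchy–Schwarz in $s$ with (11). For $|\xi|=K$,

$$|\hat F_K(\xi)|\le CK^{-(d-1)/2}\Big(\int_0^\infty\frac{ds}{(1+K|s-r|)^2}\Big)^{1/2}K^{\beta-1/2}\le CK^{\gamma}.$$

Since $\hat F_K(\xi)=\hat\vartheta(\xi/K)^2\hat u(\xi)$, this proves (3).

*Step 4: consequences.* Part (i) follows from (1), because $\hat w_\lambda$ is bounded. For (iii), the series (2) is at most $C\sum_k\langle k\rangle^{2J\gamma-2\nu-d}<\infty$.

For (ii), take $v_\lambda=w_\lambda^\delta$ from Lemma 1. Then $a_\lambda(v_\lambda-w_\lambda)\le C\delta$, and (3) gives $\sup|\hat v_\lambda|\le C\delta^{-\gamma}$. Inserting this in (1) and rescaling $\delta$ proves the first claim.

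For the second, replace the smooth filter $v_\lambda$ by its Riemann sum on $X_m$. The new multiplier is $\sum_j\hat v_\lambda(k+nj)$. It is bounded by $C\delta^{-\gamma}$ for large $n$, and the discretized filter converges to $v_\lambda$ in $H_r$. By Lemma 6, on all sufficiently fine grids it defines a denoiser with Lipschitz constant $O(\delta^{-\gamma})$ and mean squared distance $O(\delta)$ from $d_r^*$. □

### B.7 Proof of Proposition 7

By (F2), $|\hat v_\lambda(k)-f(k)/h_\lambda(k)|\le C_N\langle k\rangle^{-N}$, uniformly for $\lambda\le\Lambda$. Neither side depends on $\Gamma$. The mean squared distance from the tapered denoiser to the unrestricted Bayes denoiser is therefore

$$\lambda\sum_{k\notin\Gamma}h_\lambda(k)\,|\hat v_\lambda(k)-f(k)/h_\lambda(k)|^2\le C_N\lambda K^{-2N}.$$

By orthogonality, this is the sum of the localization error and $\lambda a_\lambda(v_\lambda-w_\lambda)$, which gives the first two bounds.

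The exact flow multiplies mode $k$ by $\exp(\frac12\int_0^\Lambda f/h_\lambda\,d\lambda)=(h_\Lambda/g)^{1/2}$ and produces the law of $Y_\Lambda$. The tapered flow multiplies it by the same number times $1+O(\langle k\rangle^{-N})$. Running both flows from the same noise gives

$$\mathcal W_2^2\le C_N\sum_{|k|>K}h_\Lambda(k)\langle k\rangle^{-2N}\le C_NK^{-2N}.\qquad\square$$
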